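# Near-Optimal Task Grouping for Realizable Multitask Entity Disambiguation

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-specific representation learning (TSRL) disambiguates entities using a private ReLU layer for each alias and a classifier shared across aliases. To fit in RAM, it is trained on separate groups of tasks. We determine how accurate such training can be, for every table of aliases and candidates. Suppose each comparison between two candidates is decided from the data of one group, and the true label must win all its comparisons. Up to two logarithmic factors, the minimax risk is then the value of a covering linear program, which charges each group its number of parameters, divided by the number of examples. We assume realizable data with no margin condition, room for a few tasks per group, and a representation dimension between a multiple of the logarithm of the table's degrees and the input dimension. It follows that multiplying the RAM by $\rho$ lowers the minimax risk by a factor of at most about $\rho^2$, and expander tables attain this rate. On those tables, when each alias uses few features, splitting candidate sets can beat every grouping of whole tasks with the same RAM, by a factor almost equal to the number of candidates.

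## Introduction and Related Work

In named entity disambiguation (NED), an alias such as *Mercury* must be resolved from its context to one of several candidate entities. Aliases with common candidates can share what they learn. (Kar et al. 2018) do this with TSRL, which applies one shared classifier to alias-specific representations. Since the full model is too large for RAM, they train each alias in a group with the aliases that share a candidate with it. Their Claim 1 asserts that this *one-hop* scheme reproduces joint training. Their risk bound does not involve the grouping, and they leave open whether groups chosen from the knowledge graph or from corpus statistics would do better.

Multitask theory usually lets the learner see all the data. This is so for the upper bounds of (Maurer, Pontil, and Romera-Paredes 2016), the distribution-free multitask bounds of (Aliakbarpour et al. 2024), the sharp subspace rates of (Cai, Chakraborty, and Kpotufe 2026), and the impossibility results of (Hanneke and Xu 2026). (Standley et al. 2020) choose task groups empirically, to limit interference between tasks.

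The closest learning model we know is that of (Backurs, Blum, and Gupta 2020), where one prediction is computed from few label queries. Covering required outputs by small sets of inputs is also how (Afrati et al. 2013) measure communication in MapReduce. We know of no earlier result identifying such a covering number with a minimax risk.

**Our contributions:** For the TSRL network on realizable data, with dimensions as in (2) below, we prove the following.

- For every alias table, one linear program gives the minimax risk of grouped training up to logarithms (Theorem 6). The lower bound lets the learner choose its groups adaptively, knowing the test context and every training label. The upper bound uses groups computed from the table and the sample sizes alone. In the worst case, corpus statistics therefore save only logarithmic factors.
- The minimax risk falls at most quadratically with RAM, up to logarithms (Corollary 7).
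- On regular expander tables we find the whole trade-off (Theorem 8). The exponent two is attained by groups of *random* tasks restricted to *random* entities. On large tables of this kind, one-hop groups gain at most a logarithmic factor over training each alias alone.

These results concern sample size, and we do not claim efficient algorithms. As in (Kar et al. 2018), groups are trained separately. Methods that carry weights from one group to the next are outside the model.

## Methods

### Problem definition and notation

There are $U$ tasks (aliases) and $E$ entities, numbered $1,\dots,E$. The **table** gives each task $u$ a candidate set $Y_u$ with $2\le |Y_u|\le k$. Each entity is a candidate for at most $\Delta$ tasks. A TSRL network scores candidate $y$ on context $x\in\mathbb R^D$ by

$$g_u(x)_y=\big[\langle w_y,[W_ux]_+\rangle\big]_+ . \tag{1}$$

The vector $w_y\in\mathbb R^R$ is shared across tasks. The matrix $W_u\in\mathbb R^{R\times D}$ has at most $p$ nonzero entries. Taking $p=RD$ gives the network of (Kar et al. 2018), while smaller $p$ models aliases that use few features. Norm bounds on the weights do not restrict the predicted labels, since (1) is positively homogeneous. Throughout, we assume

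$$C_0\ln(k\Delta)\le R\le D,\qquad R\le p\le RD, \tag{2}$$

where $C_0$ is a sufficiently large absolute constant.

Task $u$ has $n_u\ge1$ independent examples from a distribution $\mu_u$, independently across tasks. The distributions are **realizable** if some network almost surely gives the true label a strictly higher score than every other candidate. Put

$$N=\sum_u n_u,\qquad n=\max_u n_u,\qquad \Lambda=\ln(nkD).$$

The letters $c,C$ denote positive absolute constants.

### Grouped learners

A **group** $(A,B)$ consists of a set $A$ of tasks and a set $B$ of entities. Its data are the examples of tasks in $A$ whose labels lie in $B$. Its number of parameters is

$$P(A,B)=p|A|+R|B|.$$

It is a **whole-task** group if $Y_u\subseteq B$ for all $u\in A$. One-hop groups are of this kind.

Fix a RAM budget $M$ with $4p\le M\le\infty$. Fix also a family $\mathcal S$ of task sets that contains all singletons and is closed under taking subsets. It expresses any further rule about which tasks may be trained together. A group is **admissible** if $A\in\mathcal S$ and $P(A,B)\le M$.

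A **comparison** $t=(u,\{y,y'\})$ consists of a task and two of its candidates. The group $(A,B)$ **covers** it if $u\in A$ and $y,y'\in B$.

A **grouped learner** knows the table and all training labels, and may be randomized. It handles each comparison separately. Given a test context for task $u$ and a comparison of that task, it reads training contexts adaptively and names a winner. On every input, the contexts read for one comparison must belong to a single admissible group with $u\in A$. The learner is correct if the true label wins all its comparisons. A knockout among the candidates then finds that label, using one group at a time.

A **single-group learner** reads one such group and outputs a candidate, as in (Kar et al. 2018). It is a special case: declare its output the winner of every comparison in which that candidate appears.

The risk of a learner is its micro-averaged error

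$$\frac1N\sum_u n_u\Pr[\text{it is incorrect on a fresh example from }\mu_u],$$

where the probability includes the training sample. For equal $n_u$ this is the task-averaged error. Let $\mathcal E^\star$ be the infimum over grouped learners of the supremum of the risk over realizable distributions.

### Task grouping by covering

We choose groups that cover every comparison with as few parameters as possible. We may also abandon task $u$, at cost $n_u$. With $G$ ranging over admissible groups, define

$$\begin{aligned}\Phi=\min_{\lambda,\kappa\ge0}\ &\sum_G\lambda_GP(G)+\sum_u\kappa_un_u\\ \text{subject to }\ &\kappa_u+\sum_{G\text{ covers }t}\lambda_G\ge1\quad\text{for every }u\text{ and every comparison }t\text{ of }u.\end{aligned}\tag{3}$$

Randomized rounding (Raghavan and Thompson 1987) turns a solution into a list of groups.

**Claim 1.** *There is a set $Z$ of abandoned tasks, and a list of admissible groups covering all comparisons of the other tasks, such that*

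$$\sum_{u\in Z}n_u+\sum_{G\text{ in the list}}P(G)\le(4\ln k+3)\Phi .$$

*Proof.* Take an optimal solution and let $Z=\{u:\kappa_u\ge1/2\}$. Abandoning $Z$ costs at most $2\sum_u\kappa_un_u$.

Select each $G$ independently with probability $\min\{1,4\lambda_G\ln k\}$. A comparison $(u,\{y,y'\})$ with $u\notin Z$ remains uncovered with probability at most $k^{-2}$. If it does, add the admissible group $(\{u\},\{y,y'\})$, which has at most $3p$ parameters.

The expected cost of these additions is at most $\frac32p(U-|Z|)$. Every task outside $Z$ lies in groups of total weight at least $1/2$, so this is at most $3\sum_G\lambda_GP(G)$. The claimed bound therefore holds in expectation, and hence for some outcome. □

To **fit** a group $(A,B)$, choose weights $W_u$ for $u\in A$ and $w_y$ for $y\in B$ that rank each of its examples' labels strictly above the other candidates in $B$. Realizability guarantees that such weights exist. We use a fixed rule that depends only on the group and its data. The **covering learner** fits the groups of Claim 1 and decides each covered comparison with one group that covers it.

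## Analysis

We show that the covering learner is nearly optimal. The first lemma cuts a large group into admissible ones, as in blocked matrix multiplication (Hong and Kung 1981).

**Lemma 2.** *Let $M<\infty$ and $A\in\mathcal S$. The comparisons with task in $A$, one entity in $B$ and the other in $B'$ can be covered by at most*

$$\Big(1+\frac{4p|A|}M\Big)\Big(1+\frac{8R|B|}M\Big)\Big(1+\frac{8R|B'|}M\Big)$$

*admissible groups.*

*Proof.* Cut $A$ into blocks of size $\lfloor M/(2p)\rfloor\ge M/(4p)$. Cut $B$ and $B'$ into blocks of size $\lfloor M/(4R)\rfloor\ge M/(8R)$. The last block of each set may be smaller. One block from each of the three sets forms an admissible group. □

We use the following form of Warren's theorem (Goldberg and Jerrum 1995).

**Theorem 3.** *If $a\ge P$, then $a$ polynomials of degree at most two in $P$ real variables take at most $(16ea/P)^P$ sign patterns in $\{-,0,+\}^a$.*

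For a fitted group and $u\in A$, let $\mathrm{err}_u(A,B)$ be the probability that a fresh example of task $u$ has its label in $B$, but that label is not ranked strictly first in $Y_u\cap B$. The next lemma combines layerwise counting (Bartlett, Maiorov, and Meir 1998) with the double-sample argument (Blumer et al. 1989).

**Lemma 4.** *For every group, admissible or not, and every fitting rule,*

$$\mathbb E\sum_{u\in A}n_u\,\mathrm{err}_u(A,B)\le C\Lambda P(A,B).$$

*Proof.* Write $P=P(A,B)$, and fix $2n_u$ examples for each $u\in A$. There are at most $(RD)^{p|A|}$ choices of $p$-element supports for the matrices $W_u$. Each choice leaves $P$ real variables.

The hidden pre-activations are at most $2nR|A|\le2nP$ linear polynomials. Note that $[a]_+>[b]_+$ exactly when $a>0$ and $a>b$. So, given the hidden signs, the errors are determined by the signs of at most $2nkP$ quadratics. By Theorem 3, the number $\Pi$ of error patterns satisfies $\ln\Pi\le C\Lambda P$.

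Let $z\ge8$. If $\sum_un_u\mathrm{err}_u\ge z$, Chebyshev's inequality shows that the fitted network makes at least $z/2$ errors on an independent copy of the sample, with probability at least $1/2$. It makes none on the original sample. Now swap each example with its copy independently with probability $1/2$. For a fixed pattern with at least $z/2$ errors, all errors land in the copy with probability at most $2^{-z/2}$. Hence

$$\Pr\Big[\sum_un_u\mathrm{err}_u\ge z\Big]\le2\,e^{C\Lambda P}\,2^{-z/2}.$$

Integrating over $z$ proves the lemma. □

For the converse, consider the dual of (3). A **packing** gives each comparison a weight $m_t\ge0$ such that

$$\sum_{t\text{ covered by }G}m_t\le P(G)\quad(G\text{ admissible}),\qquad\sum_{t\text{ of task }u}m_t\le n_u\quad(\text{all }u). \tag{4}$$

By linear programming duality, $\Phi$ is the largest total weight $|m|=\sum_tm_t$ of a packing. The main step converts any packing into a hard learning problem.

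**Theorem 5.** *Under (2), every packing $m$ satisfies $\mathcal E^\star\ge c|m|/N$.*

The proof is in the appendix. It constructs $\Omega(|m|)$ contexts, each asking whether a linear form in the unknown weights exceeds a threshold written in the context. The forms visible to any one group are linearly independent. The group's data then reveal almost nothing about an unseen label.

**Theorem 6.** *Assume (2). For every table, all sample sizes, every family $\mathcal S$ as above and every $M\ge4p$, the minimax risk of grouped learners on realizable data satisfies*

$$c\,\frac{\Phi}{N}\ \le\ \mathcal E^\star\ \le\ C\,\ln k\,\ln(nkD)\,\frac{\Phi}{N}.$$

*The covering learner attains the upper bound.*

*Proof.* The lower bound follows from Theorem 5 and duality. For the upper bound, suppose the covering learner is incorrect on a task $u\notin Z$. Then some listed group contains $u$ and the true label, and fails to rank that label strictly first. A union bound and Lemma 4 bound $N$ times the risk by $\sum_{u\in Z}n_u+C\Lambda\sum_GP(G)$. Now apply Claim 1. □

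The ratio between the two bounds does not involve $U$ or $E$.

The theorem also limits the benefit of sharing itself. Putting weight $\min\{n_u,p\}$ on one comparison of each task gives a packing. If $M\ge p+Rk$, the groups $(\{u\},Y_u)$ are admissible. In that case

$$\sum_u\min\{n_u,p\}\le\Phi\le\sum_u\min\{n_u,p+R|Y_u|\}.$$

So sharing improves the minimax risk by at most $1+Rk/p$, up to logarithms. For dense matrices this factor is $1+k/D$. Substantial worst-case gains require sparse or low-dimensional features, and cannot occur for dense matrices with $D\ge k$.

## Examples and Results

### Risk against number of model parameters

**Corollary 7.** *Under the assumptions of Theorem 6, with only the RAM budget varying, every $\rho\ge1$ satisfies*

$$\mathcal E^\star(M)\le C\Lambda^2\rho^2\,\mathcal E^\star(\rho M).$$

*Proof.* Consider a group with $P$ parameters, where $M<P\le\rho M$. Lemma 2 replaces it by at most $405(P/M)^3$ groups of at most $M$ parameters each. Their total cost is at most $405\rho^2P$. Hence $\Phi(M)\le405\rho^2\Phi(\rho M)$, and Theorem 6 applies. □

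Call a table an **expander** if $U=E$, every task and every entity has degree $k$, and the second singular value of its incidence matrix is at most $2\sqrt k$. For each $k\ge3$ there are arbitrarily large such tables (Marcus, Spielman, and Srivastava 2015).

**Theorem 8.** *Assume (2), an expander table, and $n_u=n$ for all $u$. In each case below, the realizable minimax risk lies between $c\min\{1,H/n\}$ and $C\Lambda^2\min\{1,H/n\}$. The upper bounds are attained by single-group learners whose groups are chosen before seeing any data.*

| | Permitted groups | $H$ |
|---|---|---|
| (a) | at most $M$ parameters, where $M\ge4(p+Rk)$ | $p+\min\{Rk,\ p\,(RE/M)^2\}$ |
| (b) | at most $s$ tasks, where $1\le s\le U$ | $p+\min\{Rk,\ RE/s\}$ |
| (c) | whole-task groups of at most $M$ parameters, where $4(p+Rk)\le M\le RE/2$ | $p+Rk$ |

*Proof of the lower bounds.* Split the indicator vector of $B$ into its mean and an orthogonal part of squared norm at most $|B|$. Applying the incidence matrix gives the mixing estimate

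$$\sum_{u\in A}\Big(\frac{|Y_u\cap B|}{k}\Big)^2\le2|A|\Big(\frac{|B|}E\Big)^2+\frac{8|B|}k. \tag{5}$$

Give every comparison weight $\nu/\binom k2$, so that $|m|=\nu U$. The weight covered by $(A,B)$ is at most $\nu$ times the left side of (5), and in particular at most $\nu|A|$. So $\nu=\min\{n,p\}$ always gives a packing.

In case (a) we have $|B|\le M/R$. By (5), the choice $\nu=\min\{n,\ Rk/8,\ \frac p2(RE/M)^2\}$ also gives a packing.

In case (b), the right side of (5) is at most $(2s/E+8/k)|B|$. So $\nu=\min\{n,\ Rk/16,\ RE/(4s)\}$ gives a packing. In both cases, apply Theorem 5 with the larger of the two values of $\nu$.

In case (c), the left side of (5) equals $|A|$, and $|B|\le E/2$. This forces $|A|\le8E/k$, so the bound follows from (b).

*Proof of the upper bounds.* The risk is at most 1. By Lemma 4, the groups $(\{u\},Y_u)$ give risk at most $C\Lambda(p+Rk)/n$. This settles (c).

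For (b), partition the tasks into $\lceil U/s\rceil$ blocks of at most $s$ tasks, and give each block all the entities. Lemma 4 bounds the risk by $C\Lambda(p+2RE/s)/n$.

For (a), put

$$\alpha=\min\Big\{1,\frac M{8pU}\Big\},\qquad\beta=\min\Big\{1,\frac M{8RE}\Big\},\qquad L=\big\lceil\beta^{-2}\ln(nk^2)\big\rceil .$$

Let $(A,B)$ include each task with probability $\alpha$ and each entity with probability $\beta$, independently. Since $RE\le pU$, we have $\beta RE\le\alpha pU$. Hence $\mathbb EP(A,B)\le2\alpha pU\le M/4$.

For each task $u$, draw the following independently:

- a set $A^u$ distributed as $A$ conditioned on $u\in A$;
- a set $B^u$ distributed as $B\setminus Y_u$;
- sets $B^u_1,\dots,B^u_L$, each distributed as $B\cap Y_u$.

Task $u$ reads the single group $(A^u,B^u\cup Y_u)$. Within it, the learner fits each subgroup $(A^u,B^u\cup B^u_l)$ by the fixed rule. It then runs a knockout, deciding each comparison with a subgroup that covers it.

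Some comparison is left uncovered with probability at most $k^2(1-\beta^2)^L\le1/n$. Each subgroup is distributed as $(A,B)$ conditioned on $u\in A$. By Lemma 4, the risk is therefore at most

$$\frac1n+\frac{L}{\alpha U}\,\mathbb E\sum_{u\in A}\mathrm{err}_u(A,B)\le\frac{C\Lambda^2p}{\beta^2n}.$$

By Markov's inequality and $p+Rk\le M/2$, the group of task $u$ has at most $M$ parameters with probability at least $1/2$. Conditioning each task's draw on this event at most doubles the risk. □

### Comparison with existing grouping schemes

Let $k$ be large, and take an expander table with $E\ge k^3$. Use the dense network with $D=R=\lceil2C_0\ln k\rceil$ and $p=RD$, and give each task $n=k$ examples. A one-hop group has at most $k^2$ tasks. Lemma 4 and Theorem 8 give these worst-case risks.

| Method | Risk |
|---|---|
| Any joint fit with zero training error | $O(\ln^3k/k)$ |
| Any learner using one-hop groups | $\Omega(1)$ |
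| Any learner using whole-task groups, $M=RE/2$ | $\Omega(1)$ |
| Random tasks and random entities, $M=RE/2$ | $O(\ln^4k/k)$ |
| Any grouped learner, $M=RE/\sqrt k$ | $\Omega(1)$ |

The third and fourth rows show that splitting candidate sets gains a factor $\Omega(k/\ln^4k)$ at equal RAM. Up to logarithms, this is the largest gain that sharing can give on any table. The last two rows show that the exponent in Corollary 7 cannot be lowered.

The first two rows show that one-hop training cannot in general reproduce a joint fit with zero training error. The argument for Claim 1 of (Kar et al. 2018) accounts for examples that update a weight directly, but not for influence passed through intermediate tasks.

## Conclusion

For realizable TSRL under (2), choosing task groups is a covering problem. Solutions of the linear program give learners, solutions of its dual give hard distributions, and the two agree up to logarithms on every table. Our hard distributions have very small margins, and our upper bounds use realizability. The corresponding characterizations with a fixed margin, or with noisy labels, remain open.

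## Appendix: Proof of Theorem 5

Two classical ideas are used. Expansion implies linear independence, as in expander codes and hashing (Sipser and Spielman 1996; Siegel 2004). A quartic polynomial singles out any two points of the moment curve (Gale 1963).

We take $C_0$ large enough that $R\ge100$. Put

$$q=\lfloor R/8\rfloor,\qquad d=\lfloor\min\{D,p\}/8\rfloor,\qquad r=\lceil p/(256d)\rceil,\qquad\varepsilon=10^{-8}.$$

Then (2) gives

$$12\le q\le d,\qquad R\le16q,\qquad r\le q,\qquad p/256\le rd\le p/4. \tag{6}$$

Call $(A,B)$ **readable** if $A\in\mathcal S$, $p|A|\le M$ and $R|B|\le M$. This property passes to subsets. For $B'\supseteq B$, let $m(A,B,B')$ be the weight of the comparisons with task in $A$, both entities in $B'$, and at least one entity in $B$. For readable $(A,B)$,

$$m(A,B,B')\le405\,P(A,B'). \tag{7}$$

If $P(A,B')\le M$, this follows directly from (4). Otherwise, Lemma 2 covers these comparisons with at most $5\cdot9\cdot9P(A,B')/M$ admissible groups, each covering weight at most $M$.

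### Rounding the packing

Give each task $r$ **slots** $(u,1),\dots,(u,r)$. A **node** is either a slot, with capacity $d$, or an entity, with capacity $q$. Write $\mathrm{cap}(V)$ for the total capacity of a set $V$ of nodes.

A **probe** $i$ has a type, consisting of a comparison $(u_i,\{y_i^+,y_i^-\})$ and an index $j_i\in\{1,\dots,r\}$. It touches three nodes: $(u_i,j_i)$, $y_i^+$ and $y_i^-$. Several probes may have the same type. A set of probes is **readable** if, for some readable $(A,B)$, each of them has its task in $A$ and at least one entity in $B$.

**Lemma 9.** *There is a set $I$ of at least $\varepsilon|m|/2$ probes, at most $2n_u$ of them for each task $u$, with the following property. For every nonempty readable $J\subseteq I$, some node $v$ is touched by at least one and at most $\mathrm{cap}(v)$ probes of $J$.*

*Proof.* Independently for each type $(t,j)$, create a Poisson number of probes with mean $\varepsilon m_t/r$.

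Join each slot $(u,j)$ to the entities of $Y_u$. This graph has maximum degree at most $kR\Delta$. A **region** $(V,B)$ consists of a connected set $V$ of nodes and a set $B\subseteq V$ of entities, such that $B$ and the tasks with a slot in $V$ form a readable pair. A probe belongs to the region if its three nodes lie in $V$ and at least one of its entities lies in $B$.

Let $B'$ be the set of entities in $V$, and let $A_j=\{u:(u,j)\in V\}$. By (6) and (7), the number of probes in the region is Poisson with mean

$$\frac\varepsilon r\sum_{j=1}^rm(A_j,B,B')\le405\,\varepsilon\Big(\frac pr\sum_j|A_j|+R|B'|\Big)\le405\cdot256\,\varepsilon\,\mathrm{cap}(V)\le\frac{\mathrm{cap}(V)}{100}.$$

The Poisson tail bound $\Pr[X\ge z]\le(e\,\mathbb EX/z)^z$ shows that this number reaches $\mathrm{cap}(V)/4$ with probability at most

$$(e/25)^{\mathrm{cap}(V)/4}\le e^{-q|V|/2}.$$

Call a region overloaded if it contains more than $\mathrm{cap}(V)/3$ probes. Simultaneously delete all probes in overloaded regions and all probes of tasks with more than $2n_u$ probes. Let $I$ be the set of survivors.

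A Poisson variable satisfies $\mathbb E[XF(X)]=\mathbb EX\cdot\mathbb EF(X+1)$. So the expected number of survivors of a given type is its mean times the probability that one extra probe of that type would survive. There are two ways for the extra probe to be deleted.

First, it may lie in an overloaded region. That region already held more than $\mathrm{cap}(V)/3-1\ge\mathrm{cap}(V)/4$ probes. A connected set of $\ell$ nodes containing the probe's slot is traced by a walk of length $2(\ell-1)$ from that slot, and there are at most $2^\ell$ choices of $B$. This case therefore has probability at most

$$\sum_{\ell\ge1}\big(2(kR\Delta)^2e^{-q/2}\big)^\ell\le\frac14,$$

by (2) with $C_0$ sufficiently large.

Second, its task may already have at least $2n_u$ probes. By (4) and Markov's inequality, this has probability at most $\varepsilon/2$.

Hence $\mathbb E|I|\ge\varepsilon|m|/2$, and we fix an outcome with at least that many survivors.

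Finally, let $J\subseteq I$ be nonempty and readable, with witness $(A,B)$. Link two probes of $J$ if they share a node. Let $J_0$ be a connected component and $V$ its set of nodes. Then $(V,B\cap V)$ is a region containing $J_0$. It was not overloaded, since $J_0$ survived. So $3|J_0|\le\mathrm{cap}(V)$. Every node of $V$ is touched by $J_0$ and by no other probe of $J$. Averaging over $V$ gives the required node. □

### The hard distributions

Draw $\theta_y$ uniformly from $[0,1]^q$ for each entity, $\phi_{u,j}$ uniformly from $[0,1]^d$ for each slot, and a uniform sign $\sigma_i$ for each $i\in I$, all independently.

Write a context as $x=(b,\gamma,\psi^+,\psi^-)\in\mathbb R^d\times\mathbb R^r\times\mathbb R^5\times\mathbb R^5$, padded with zeros. The hidden layer of task $u$ has three kinds of units:

- $q$ units copy the first $q$ coordinates of $b$. Entity $y$ weights them by $\theta_y$.
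- For $j=1,\dots,r$, one unit computes $[\langle\phi_{u,j},b\rangle+\gamma_j]_+$. Entity $y$ weights each of these by the integer $y$.
- Ten units copy $\psi^+$ and $\psi^-$. Entity $y$ weights them by $(1,y,\dots,y^4)$ and $-(1,y,\dots,y^4)$ respectively.

All other weights are zero. By (6), this uses $q+r+10\le R$ hidden units, $d+r+10\le D$ inputs, and $q+r(d+1)+10\le p$ entries of $W_u$.

The copied coordinates will all be nonnegative. Given any polynomial $\psi$ of degree at most four, let $\psi^\pm$ be the positive and negative parts of its coefficient vector. The last ten units then add $\psi(y)$ to the score of $y$.

Fix distinct numbers $\xi_i\in(0,1)$ for $i\in I$. Let $b_i=(1,\xi_i,\dots,\xi_i^{d-1})$, and let $a_i$ consist of its first $q$ coordinates. For $0<\eta\le1$, define

$$z_i=\langle\theta_{y_i^+}-\theta_{y_i^-},a_i\rangle+(y_i^+-y_i^-)\langle\phi_{u_i,j_i},b_i\rangle,\qquad\tau_i=z_i-\eta\sigma_i .$$

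The context $x_i$ has $b=b_i$, $\gamma_{j_i}=0$, and $\gamma_j=-d$ for $j\ne j_i$. Its polynomial is

$$\psi_i(y)=K-K(y-y_i^+)^2(y-y_i^-)^2-\tau_i\,\frac{y-y_i^-}{y_i^+-y_i^-}.$$

The choice of $\gamma$ switches off every slot except $j_i$. Before the output ReLU, the score of $y$ is therefore

$$\langle\theta_y,a_i\rangle+y\,\langle\phi_{u_i,j_i},b_i\rangle+\psi_i(y).$$

The terms not involving $K$ are bounded in terms of $q,d,E$ alone. For a sufficiently large fixed $K$, the scores of $y_i^+$ and $y_i^-$ are positive and exceed all others. Their difference is $z_i-\tau_i=\eta\sigma_i$. So the network labels $x_i$ with $y_i^+$ if $\sigma_i=1$, and with $y_i^-$ otherwise. The only random quantity in $x_i$ is $\tau_i$.

Let $\mu_u$ put mass $1/(2n_u)$ on each labelled context $x_i$ with $u_i=u$. Put the remaining mass on one fixed context with $b=0$, $\gamma=0$ and polynomial $1-(y-y_u)^2$, labelled by a fixed $y_u\in Y_u$. These distributions are realizable for every value of $(\theta,\phi,\sigma)$.

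### One group cannot predict an unseen probe

For readable $J\subseteq I$, the forms $(z_i)_{i\in J}$ in the variables $(\theta,\phi)$ are linearly independent. To see this, suppose there is a nontrivial dependency, and apply Lemma 9 to its support. On the variables of the resulting node $v$, the forms that touch $v$ are nonzero multiples of at most $\mathrm{cap}(v)$ distinct Vandermonde vectors of length $\mathrm{cap}(v)$. These vectors are independent, and the other forms do not involve those variables. This is a contradiction.

Consequently $z_J$ has a density on $\mathbb R^J$. Translation is continuous in $L^1$, so the total variation distance between $z_J-\eta\sigma_J$ and $z_J$ tends to zero with $\eta$. Convergence is uniform over the finitely many choices of $J$ and $\sigma$.

Generate each training example by first drawing the index of its context, independently of $(\theta,\phi,\sigma)$. Fix a probe $i$. It is absent from the training sample with probability

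$$\Big(1-\frac1{2n_{u_i}}\Big)^{n_{u_i}}\ge\frac12 .$$

Condition on training indices that omit $i$, on $\sigma$, and on the learner's randomness. Run the learner on $x_i$ with the comparison $(u_i,\{y_i^+,y_i^-\})$.

Let $J$ consist of $i$ and the probes whose contexts the learner reads. Those contexts belong to an admissible group $(A,B)$ with $u_i\in A$. Since $R(|B|+1)\le P(A,B)\le M$, the pair $(A,B\cup\{y_i^+\})$ is readable. Hence so is $J$.

For each fixed readable $J$, consider the event that the learner sees exactly the probes $J$ and names the correct winner. This event is determined by $\tau_J$. Sum its probability over the finitely many $J$. As $\eta\to0$, the success probability converges to its value in the experiment with the same labels but with thresholds $\tau=z$.

In that experiment, nothing available to the learner depends on $\sigma_i$. Averaged over $\sigma_i$, its success probability is exactly $1/2$.

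So, averaged over the hard distributions, the learner is incorrect on $x_i$ with probability at least $1/4-o(1)$. Its average risk is at least

$$\frac1N\sum_{i\in I}n_{u_i}\cdot\frac1{2n_{u_i}}\Big(\frac14-o(1)\Big)=\frac{|I|}{8N}-o(1).$$

Letting $\eta\to0$ gives $\mathcal E^\star\ge|I|/(8N)\ge\varepsilon|m|/(16N)$. □

## References

Afrati, F.; Das Sarma, A.; Salihoglu, S.; and Ullman, J. D. 2013. Upper and lower bounds on the cost of a map-reduce computation. *PVLDB* 6(4).

Aliakbarpour, M.; Bairaktari, K.; Brown, G.; Smith, A.; Srebro, N.; and Ullman, J. 2024. Metalearning with very few samples per task. In *COLT*.

Backurs, A.; Blum, A.; and Gupta, N. 2020. Active local learning. In *COLT*.

Bartlett, P.; Maiorov, V.; and Meir, R. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10(8).

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. 1989. Learnability and the Vapnik-Chervonenkis dimension. *JACM* 36(4).

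Cai, T.; Chakraborty, A.; and Kpotufe, S. 2026. The geometry of multitask learning: Sharp rates for shared subspace estimation. *arXiv:2610.40713*.

Gale, D. 1963. Neighborly and cyclic polytopes. In *Proc. Symposia in Pure Mathematics* 7.

Goldberg, P., and Jerrum, M. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Hanneke, S., and Xu, M. 2026. When more data doesn't help: Limits of adaptation in multitask learning. *arXiv:2601.20774*.

Hong, J.-W., and Kung, H. T. 1981. I/O complexity: The red-blue pebble game. In *STOC*.

Kar, R.; Reddy, S.; Bhattacharya, S.; Dasgupta, A.; and Chakrabarti, S. 2018. Task-specific representation learning for web-scale entity disambiguation. In *AAAI*.

Marcus, A.; Spielman, D.; and Srivastava, N. 2015. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182(1).

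Maurer, A.; Pontil, M.; and Romera-Paredes, B. 2016. The benefit of multitask representation learning. *JMLR* 17(81).

Raghavan, P., and Thompson, C. 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7(4).

Siegel, A. 2004. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing* 33(3).

Sipser, M., and Spielman, D. 1996. Expander codes. *IEEE Transactions on Information Theory* 42(6).

Standley, T.; Zamir, A.; Chen, D.; Guibas, L.; Malik, J.; and Savarese, S. 2020. Which tasks should be learned together in multi-task learning? In *ICML*.
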